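# A SUPERPOLYNOMIAL LOWER BOUND ON UNIVERSAL STARTING SETS FOR A CONTINUATION METHOD WITH POSITIVE PARAMETER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the choice of starting points for the third order continuation method that joins Chebyshev's method (α = 0) to the super-Halley method (α = 1). For Newton's method, a fixed set of $O(d\log^2d)$ points is known to find all zeros of every complex polynomial of degree $d$ with zeros in the unit disc. We prove that, for each $0<\alpha\le1$ and large $d$, such a universal set for the continuation method needs at least $\exp(d^{1/3}/(C\log\log d))$ points, although a finite one exists. Moreover, for any set of polynomially many points there is a polynomial on which all of them converge, but together they find only $d^{o(1)}$ of the $d$ zeros. The zeros missed are simple. Those found have bounded multiplicity, and are simple when α = 1. Random starting points and areas of basins are treated as special cases.

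2020 Mathematics Subject Classification: 65H04, 65H05, 37F10.

Key words and phrases: Continuation method, super-Halley method, universal starting set, basin of attraction.

## 1. Introduction

An iterative method for a nonlinear equation

$$F(w)=0\tag{1}$$

is useful only if suitable starting points can be found. Local convergence theory provides a ball of such points around a solution τ. The semilocal theorems of Kantorovich [1] and Smale [2] test a point that has already been chosen.

Third order methods joined by a homotopy were considered by Ezquerro, Gutiérrez and Hernández [3]. The continuation method between Chebyshev's method and the super-Halley method is

$$w_{n+1}=w_n-\Big[I+\tfrac12\mathcal L_F(w_n)+\tfrac\alpha2\mathcal L_F(w_n)^2\big(I-\mathcal L_F(w_n)\big)^{-1}\Big]F'(w_n)^{-1}F(w_n),\tag{2}$$

where $\mathcal L_F=F'^{-1}F''F'^{-1}F$ and $\alpha\in[0,1]$. Prashanth and Gupta [4] studied its semilocal convergence. Nisha, Parida and Kumari [5] studied its convergence ball under majorant conditions, as a measure of how hard it is to choose a starting point.

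That ball is centered at an unknown point, so it does not tell us how many guesses are needed. For polynomials this question has a precise form. Let $\mathcal P_d$ be the class of complex polynomials of degree $d$ with all zeros in the open unit disc. A set $S\subset\mathbb C$ is *universal* for a method if, for every $F\in\mathcal P_d$ and every zero τ of $F$, the method converges to τ from some point of $S$.

Hubbard, Schleicher and Sutherland [6] constructed a universal set of about $1.11\,d\log^2d$ points for Newton's method. Bollobás, Lackmann and Schleicher [7] gave a probabilistic one with $O(d(\log\log d)^2)$ points. Both proofs use the unboundedness of the immediate basins. Canela, Garijo and Jarque [8] and Liu, Pal and Ponnusamy [9] showed that an immediate basin of Halley's method can be bounded. This obstructs the proof in [6] for a third order method, but does not refute its conclusion. We know of no earlier superpolynomial lower bound for universal sets of a classical rational root-finding method.

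Here we show that the conclusion fails for (2) whenever $0<\alpha\le1$. If $N_\alpha(d)$ is the least size of a universal set, then for large $d$

$$\exp\Big(\frac{d^{1/3}}{C\log\log d}\Big)<N_\alpha(d)<\infty,\qquad C=C(\alpha).$$

Furthermore, for fixed $A$, any set of at most $d^A$ points finds only $\exp(O((\log\log d)^2))$ zeros, counted with multiplicity, of some $F\in\mathcal P_d$. For α = 1 our polynomials have only simple zeros. For α < 1 the few zeros that are found may be multiple. The phenomenon differs from the failure of general convergence proved by McMullen [10], since all the chosen starting points do converge to zeros.

The mechanism is as follows. A zero of multiplicity $m$ near a cluster of $k\gg m$ zeros can capture or eject only those orbits that pass within relative distance about $(m/k)^{1/2}$. However, it focuses orbits over the much larger distance $(m/k)^{1/3}$. We use a few light zeros to clear a small region of orbits. Heavier zeros placed there are not found, and they help to clear a larger region. After $O(\log\log d)$ repetitions a large share of the zeros can be hidden. The use of the quotient of the linearized dynamics at infinity comes from [6]. Passing to limits at separated scales is a standard device, see [11].

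Section 2 contains the analysis of polynomials with two distinct zeros. The main theorem is proved in Section 3, and its special cases are given in Section 3.1. Section 4 contains a remark and a numerical example, and Section 5 concludes the paper.

We write $B(z,r)$ for the open disc with center $z$ and radius $r$, and $f^n$ for the $n$-th iterate of $f$. Throughout, $\alpha\in(0,1]$ is fixed. Constants depend only on α unless stated otherwise.

## 2. Preliminaries

Put

$$a=\tfrac32-\alpha,\qquad b=\tfrac{1-\alpha}2,\qquad c=\tfrac\alpha2,\qquad\lambda=1-c.$$

For a polynomial $F$ let $S_j(w)=\sum_\tau(w-\tau)^{-j}$, summed over the zeros with multiplicity. Since $F/F'=1/S_1$ and $1-\mathcal L_F=S_2/S_1^2$, method (2) iterates the rational map

$$G_F(w)=w-\frac a{S_1}+\frac{bS_2}{S_1^3}-\frac{cS_1}{S_2}.\tag{3}$$

This construction commutes with affine changes of variable. The *basin* $\mathcal B_F(\tau)$ is the set of points whose orbits converge to τ. For $F=w^k$ we have $G_F(w)=\lambda_kw$, where

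$$\lambda_k=\lambda-\frac ak+\frac b{k^2}=\Big(1-\frac1k\Big)\Big(\lambda-\frac bk\Big).$$

Thus $\lambda_1=0$, and $\frac14\le\lambda_k<\lambda$ for $k\ge2$.

Suppose that $\deg F\le d$, that $k\ge1$ zeros lie in $|w|\le r$, and that the others lie in $|w|\ge R$. Both $wS_1$ and $w^2S_2$ equal $k+O_d(r/|w|+|w|/R)$. Hence

$$G_F(w)/w=\lambda_k+O_d\big(r/|w|+|w|/R\big)\tag{4}$$

whenever the quantity in parentheses is small enough. For $r=0$ this gives a convergence ball whose radius depends only on α, $d$ and $R$. Together with (3) it gives the following stability property.

**(S)** Let the zeros of polynomials $F_n$ of degree $d$ converge on the Riemann sphere, the finite limits being the zeros of a nonconstant polynomial $F$. Then $G_{F_n}\to G_F$ locally uniformly away from the zeros of $F$ and the poles of $G_F$. If τ is a zero of $F$ and of every $F_n$, always with the same multiplicity, and $w_n\to w\in\mathcal B_F(\tau)$, then $w_n\in\mathcal B_{F_n}(\tau)$ for large $n$.

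Let $0<\vartheta<1$. Let $f,g$ be rational maps with $f(w)=\vartheta w+O(w^2)$ at 0 and $g(w)=\vartheta w+O(1)$ at ∞. By Koenigs' theorem [12, §8], the limits

$$\varphi_f(w)=\lim_n\vartheta^{-n}f^n(w),\qquad\Psi_g(\zeta)=\lim_ng^n(\vartheta^{-n}\zeta)$$

exist. The first is holomorphic on the basin of 0, with $\varphi_f(w)=w+O(w^2)$ and $\varphi_f\circ f=\vartheta\varphi_f$. The second is meromorphic for $\zeta\ne0$, with $\Psi_g(\zeta)=\zeta+O(1)$ at ∞ and $g(\Psi_g(\zeta))=\Psi_g(\vartheta\zeta)$.

**LEMMA 2.1.** *Let $n$ run through an unbounded set of positive integers, and let $\vartheta^n/r_n\to t\in\mathbb C\setminus\{0\}$. Suppose that rational maps $f_n$ satisfy $f_n\to f$ and $f_n(r_n\,\cdot)/r_n\to g$, locally uniformly in punctured neighborhoods of $0$ and of $\infty$ respectively. Suppose also that, for some $K$,*

$$|f_n(w)/w-\vartheta|\le K(|w|+|r_n/w|)\quad\text{when }K|r_n|\le|w|\le1/K.$$

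*Then on each compact subset of a small punctured disc about $0$, and for every sufficiently large $l$,*

$$f_n^{\,n-l}(w)/r_n\to\Psi_g\big(t\vartheta^{-l}\varphi_f(w)\big)\quad\text{uniformly}.$$

*Proof.* Fix a large $i>l$. The implied constants below are independent of $i$ and $n$. For large $n$, the first $i$ steps take $w$ to $\vartheta^i\varphi_f(w)(1+O(\vartheta^i))$.

During the next $n-2i$ steps the orbit stays, by induction, within a factor 2 of the linear orbit. The relative errors are bounded by two geometric progressions with sum $O(\vartheta^i)$. Hence

$$f_n^{\,n-i}(w)/r_n=t\vartheta^{-i}\varphi_f(w)\big(1+O(\vartheta^i)\big).$$

If $l$ is large, the next $i-l$ steps take place where $f_n(r_n\,\cdot)/r_n\to g$. There $g^{i-l}=\Psi_g\circ(\vartheta^{i-l}\Psi_g^{-1})$. Let $n\to\infty$ and then $i\to\infty$. □

Now let $g=g_{k,m}$ be the map (3) for $F=w^{k-m}(w-1)^m$, where $m\ge1$. Put

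$$\varepsilon=\frac mk,\quad\delta=\Big(\frac{2c\varepsilon}\lambda\Big)^{1/3},\quad x=w-1,\quad U=1+\frac\varepsilon x,\quad V=1+\frac{2\varepsilon}x+\frac\varepsilon{x^2}.$$

Then $wS_1=kU$ and $w^2S_2=kV$, so

$$\frac{g(w)}w=1-\frac{cU}V-\frac a{kU}+\frac{bV}{k^2U^3}.\tag{5}$$

Define the torus $\mathbb T_k=\mathbb C/(2\pi i\mathbb Z+\mathbb Z\log\lambda_k)$ and the *transit map*

$$T(\xi)=T_{k,m}(\xi)=\log\varphi_g\big(\Psi_g(e^\xi)\big).$$

Here $\varphi_g$ is formed with $\vartheta=\lambda_{k-m}$, and $\Psi_g$ with $\vartheta=\lambda_k$. The map $T$ is defined where $\Psi_g(e^\xi)$ lies in the basin of 0 and the argument of the logarithm is nonzero. It maps an open subset of $\mathbb T_k$ holomorphically into $\mathbb T_{k-m}$, and it is nowhere locally constant.

**LEMMA 2.2.** *There are $\varepsilon_0,K_0,K>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.*

*(i) Every $w$ with $|w|\le\lambda^{-2/3}$ and $|w-1|\ge K_0\sqrt\varepsilon$ converges to $0$ under $g$. This includes three critical points $1+\delta t+O(\delta^2)$, where $t^3=1$. Also $\lambda_{k-m}-\lambda_k=O(\varepsilon)$.*

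*(ii) If ξ lies in the period rectangle of $\mathbb T_k$ centered at $0$ and $|\xi|\ge K\sqrt\varepsilon$, then $T(\xi)$ is defined. It has a holomorphic determination with $|T(\xi)-\xi|\le K\varepsilon/|\xi|^2$.*

*(iii) There is $\xi_*=\delta+O(\delta^2)$ such that $T(\xi_*)=O(\delta)$ and*

$$|T(\xi)-T(\xi_*)|\le2|\xi-\xi_*|^2/\delta\qquad\text{for }|\xi-\xi_*|\le\delta/8.$$

*Proof.* We have $V-U=\varepsilon w/x^2$ and $1/k\le\varepsilon$. So (5) gives

$$\frac{g(w)}w=\lambda_k+\frac{c\,\varepsilon w}{x^2V}+O\Big(\frac{\varepsilon^2}{|x|}\Big),\qquad|x|\ge K_0\sqrt\varepsilon.\tag{6}$$

Choose $K_0$ large and $\varepsilon_0$ small, so that this quantity is within $\lambda/2$ of λ and has modulus at most $\lambda^{3/4}$. The points in (i) are then mapped into the disc $|w|\le\lambda^{1/12}$, on which all orbits tend to 0. Taking $w=0$ in (6) gives $\lambda_{k-m}-\lambda_k=O(\varepsilon)$.

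On that disc, (6) and Schwarz's lemma give $g(w)/w=\lambda_{k-m}+O(\varepsilon|w|)$. Hence $\varphi_g(w)=w(1+O(\varepsilon))$ there. For $|w|\ge\lambda^{-1/4}$ we have $g(w)/w=\lambda_k+O(\varepsilon/|w|)$. Hence $\Psi_g(\zeta)=\zeta(1+O(\varepsilon))$ for $|\zeta|\ge\lambda_k^{1/2}$.

Let ξ be as in (ii), with $K$ large, and put $w=\Psi_g(e^\xi)$. Then $|w-1|$ is comparable to $|\xi|$, and $w$ is one of the points in (i). Since $\varphi_g(w)=\varphi_g(g(w))/\lambda_{k-m}$, we obtain

$$T(\xi)=\xi+\log\frac{g(w)}{\lambda_kw}+O(\varepsilon).$$

Now (ii) follows from (6).

For $\frac12\le|t|\le2$, the same formulas show that both $T(\delta t)/\delta$ and $(g(1+\delta t)/\lambda_k-1)/\delta$ equal $t+1/(2t^2)+O(\delta)$. The limit function has simple critical points at the cube roots of unity. Rouché's theorem gives the critical points in (i), and a critical point $\xi_*=\delta+O(\delta^2)$ of $T$. Finally,

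$$t+\frac1{2t^2}-\frac32=(t-1)^2\Big(\frac1t+\frac1{2t^2}\Big),$$

and the last factor has modulus less than 1.8 for $|t-1|\le\frac18$. This proves (iii) for small ε. □

We shall also need to know the fate of almost all orbits that pass closer to 1. Fix $m=M$ and use the coordinate $y$ given by $w=1-\varepsilon+\varepsilon y$. With $Q=1-\varepsilon+\varepsilon y^2$, formula (5) becomes

$$y\mapsto y+w(1-y)\Big(\frac{cy}Q+\frac a{My}-\frac{bQ}{M^2y^3}\Big).\tag{7}$$

As $k\to\infty$ this converges, locally uniformly for $y\neq0$, to

$$p_M(y)=y+(1-y)\Big(cy+\frac a{My}-\frac b{M^2y^3}\Big).$$

The fixed point 1 of $p_M$ is attracting, with multiplier $\lambda_M$. As $M\to\infty$, the maps $p_M$ tend to $q(y)=(1+c)y-cy^2$.

Fix $R$ large. The maps $p_M$ and $q$ on $|y|\ge R$, and the map (7) on $R\le|y|\le\varepsilon^{-1/2}/R$, send $y$ to a point of modulus between $\frac c2|y|^2$ and $2c|y|^2$. If $y_i,\dots,y_{j-1}$ are consecutive points of an orbit in that range, summing a geometric series gives

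$$\big|\,2^{-j}\log|cy_j|-2^{-i}\log|cy_i|\,\big|\le2^{-i}.\tag{8}$$

We say that $y$ *escapes* under $p_M$ if its orbit stays in $\mathbb C$ and tends to ∞. Then $\Gamma_M(y)=\lim2^{-j}\log|p_M^j(y)|$ is finite and positive. Let Γ be the corresponding Green function of $q$.

**LEMMA 2.3.** *Let $\alpha<1$ and $\theta\in\mathbb R$. There is $M$ such that each critical point $\omega\in\mathbb C\setminus\{0\}$ of $p_M$ either converges to $1$, or escapes with $\log_2\Gamma_M(\omega)\notin\theta+\mathbb Z$.*

*Proof.* There are five such critical points, because $y^4p_M'(y)$ is a quintic that does not vanish at 0. As $M\to\infty$, one of them tends to the critical point of $q$. The latter is attracted to 1, so the same holds for the former when $M$ is large.

In the coordinate $v=\sqrt M\,y$, the maps $p_M$ tend to the odd map

$$E(v)=(1+c)v+a/v-b/v^3.$$

The other four critical points tend to the roots $v_1,\dots,v_4$ of $(1+c)v^4-av^2+3b=0$.

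We show that these escape under $E$. The two values of $v^2$ have positive sum and product, and they are real or conjugate. So they have positive real part, and up to sign $|\arg v_i|<\pi/4$. At a critical point,

$$E(v)=\tfrac43(1+c)v+\frac{2a}{3v}.$$

Since $(1+c)a\ge\frac34$, the inequality of the means gives $\operatorname{Re}E(v_i)\ge2/\sqrt3>1$. If $\operatorname{Re}v\ge1$, then $\operatorname{Re}v^{-3}\le\operatorname{Re}v^{-1}$. As $b\le a$, this yields $\operatorname{Re}E(v)\ge(1+c)\operatorname{Re}v$. Thus each $v_i$ escapes, and $\beta_i=\lim_j(1+c)^{-j}E^j(v_i)$ is nonzero.

Let $P(t)=\lim_jq^j(t/(1+c)^j)$, a nonconstant entire function. The map $q$ is conjugate to $z^2+(1-c^2)/4$. Its Julia set $\mathcal J$ is therefore a Jordan curve separating the basins of 1 and ∞, on which $q$ is conjugate to angle doubling. By Zdunik's theorem [13], a connected polynomial Julia set has Hausdorff dimension greater than 1 unless the polynomial is conjugate to a power or, up to sign, to a Chebyshev polynomial. Hence $\mathcal J$ is not rectifiable.

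It follows that the closed set $\{s>0:P(\beta_is)\in\mathcal J\}$ contains no interval. Otherwise $\mathcal J$ would contain a rectifiable arc, and some iterate of this arc would be all of $\mathcal J$.

The function $s\mapsto\Gamma(P(\beta_is))$ is real analytic on each maximal interval where it is positive, and it tends to 0 at the left end of that interval. So it takes each positive value on a countable set. We can therefore fix $s>0$ such that, for all four $i$,

$$P(\beta_is)\notin\mathcal J,\qquad\Gamma(P(\beta_is))\notin2^{\theta+\mathbb Z}.$$

Put $M_n=\lceil(1+c)^{2n}/s^2\rceil$. For small $y$ and large $v$ we have $p_M(y)/y=1+c+O(|y|+|v|^{-2})$. Thus Lemma 2.1 applies in the coordinate $1/v$, with $\vartheta=1/(1+c)$, $r_n=M_n^{-1/2}$ and $t=1/s$. Apply it near a late point of the $E$-orbit of $v_i$. If $\omega_{i,n}$ is the corresponding critical point of $p_{M_n}$, we get, for large fixed $l$,

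$$p_{M_n}^{\,n-l}(\omega_{i,n})\to P\big((1+c)^{-l}\beta_is\big).$$

The $q$-orbit of this limit avoids $0\in\mathcal J$. Hence $p_{M_n}^{\,n}(\omega_{i,n})\to P(\beta_is)$.

If $P(\beta_is)$ is attracted to 1, then so is $\omega_{i,n}$ for large $n$. Otherwise $\omega_{i,n}$ escapes, and (8) gives $2^n\Gamma_{M_n}(\omega_{i,n})\to\Gamma(P(\beta_is))$. So $M=M_n$ works for large $n$. □

**LEMMA 2.4.** *There are $c_0>0$ and a bounded sequence of positive integers $M(k)$, identically $1$ if $\alpha=1$, such that the following hold for $g=g_{k,M(k)}$ and all large $k$.*

*(i) Almost every point converges under $g$ to $0$ or to $1$.*

*(ii) For some $\xi_0=O(1/k)$, the point $\Psi_g(e^\xi)$ converges to $1$ whenever $|\xi-\xi_0|<c_0/k$.*

*Proof.* We first choose $M(k)$ so that every critical point of $g$ other than a pole converges to 0 or 1.

Suppose that $\alpha<1$. By Lemma 2.3 and compactness of $\mathbb R/\mathbb Z$, there are $\gamma>0$ and a finite set of integers with the following property. For every θ, some $M$ in the set satisfies Lemma 2.3 with all the numbers $\log_2\Gamma_M(\omega)$ at distance at least γ from $\theta+\mathbb Z$. Let $M(k)$ be such an $M$ for $\theta=\log_2\log\sqrt k$. It suffices to let $k\to\infty$ with $M(k)=M$ fixed.

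By (7), $g$ has a triple pole at $y=0$ and simple poles at ∞ and at the two zeros of $Q$. It has degree 6, and so ten critical points. Two are at the triple pole, three are given by Lemma 2.2(i), and five tend to the critical points ω of $p_M$. If ω converges to 1, then so does the nearby critical point of $g$.

Suppose that ω escapes, and let $y_0,y_1,\dots$ be the orbit of the nearby critical point under (7). Let $j$ be the first index with $|y_j|>\varepsilon^{-1/2}/R$. Then $j\to\infty$ and $|y_j|\le1/(R^2\varepsilon)$. By (8), $\log|y_j|=2^j(\Gamma_M(\omega)+o(1))$. Therefore

$$1-o(1)\le\frac{\log|y_j|}{\log\varepsilon^{-1/2}}=2^{\,j+\log_2\Gamma_M(\omega)-\theta}(1+o(1)).$$

The exponent on the right has modulus at least γ, so it must be at least γ. Hence $|y_j|\sqrt\varepsilon\to\infty$. The corresponding point $w$ satisfies $K_0\sqrt\varepsilon\le|w-1|\le2/R^2$, and it converges to 0 by Lemma 2.2(i).

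Suppose now that $\alpha=1$, and take $M=1$. Then $b=0$, so $g$ has degree 4 and six critical points. We have $p_1'(y)=-(y-1)^2(2y+1)/(2y^2)$. Thus two critical points converge to 1, three are given by Lemma 2.2(i), and the last is near $y=-\frac12$. It is real by symmetry.

By (7), $g(w)<w$ on $(0,1-\varepsilon)$. If moreover $y\le-\frac14$, then $0<U/V<1$ and $1/U\le5$, so (5) gives $g(w)>0$ for $k>5$. The last critical orbit is therefore positive and decreasing. Its limit is a fixed point, which can only be 0.

In both cases the closure of the postcritical set is countable. It meets the Julia set at most in the repelling fixed point ∞. By Sullivan's theorem and the classification of Fatou components [12], the Fatou set is the union of the basins of 0 and 1. When the Julia set is not the sphere, the orbit of almost every point of it approaches the postcritical closure [14, Theorem 3.9]. Here such an orbit must land on ∞, and only countably many points do so. This proves (i).

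Since (7) tends to $p_M$, the basin of 1 contains a disc $|y-1|<\text{const}$, that is, $|w-1|<\text{const}/k$. Also $\Psi_g(e^\xi)=e^\xi+O(1/k)$ on a fixed neighborhood of 0. This gives (ii). □

## 3. Global convergence results for the continuation method

Fix an absolutely continuous probability measure μ on $\mathbb C$. We shall split zeros off the polynomial $w^d$, each at a much smaller scale than the preceding one.

A *scheme* is a finite sequence of *stages* $(\sigma_j,m_j)$, with $\sigma_j\in\mathbb C$ and integers $1\le m_j\le\varepsilon_0k_{j-1}$. Here $k_0=d$ and $k_j=k_{j-1}-m_j$. Each stage is declared *open* or *hidden*. An open stage must have $m_j=M(k_{j-1})$, with $k_{j-1}$ large enough for Lemma 2.4. Write $g_j=g_{k_{j-1},m_j}$, and let $T_j$ be its transit map.

Initially every $w\ne0$ is *alive*, with *position* $\log w\in\mathbb T_d$. At stage $j$, a point alive with position ξ has one of three fates.

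- It stays alive, with new position $\sigma_j+T_j(\xi-\sigma_j)\in\mathbb T_{k_j}$, if this is defined.
- It is *caught* if the stage is open and $\Psi_{g_j}(e^{\xi-\sigma_j})$ converges to 1 under $g_j$.
- It is *lost* otherwise.

The *distance* of a live point from $z\in\mathbb C$ is the least value of $|\xi-z|$ over the representatives ξ of its position. Let $\ell(z,r)$ be the μ-measure of the points currently alive at distance less than $r$ from $z$.

The position is a holomorphic, nowhere locally constant function of $w$. So by Lemma 2.4(i) an open stage loses only a null set. By Lemma 2.2(ii), a hidden stage $(\sigma,m)$ loses measure at most $\ell(\sigma,K\sqrt{m/k})$, where $k$ is the current value of $k_j$.

**LEMMA 3.1.** *For every scheme and every $\eta>0$ there is a polynomial of degree $d$, with all zeros in $B(0,\frac12)$, which has the following properties. It has one zero of multiplicity $m_j$ for each open stage, and its other zeros are simple. The basins of the former zeros contain all caught points, except for a set of measure less than η.*

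*Proof.* Let the scheme have $s$ stages. Put $\sigma_0=0$, $\tau_0=1$, $g_0(w)=\lambda_dw$, and

$$\tau_j=e^{\sigma_j}(\lambda_{k_0}\cdots\lambda_{k_{j-1}})^n,\qquad F_n(w)=w^{k_s}\prod_{j=1}^s(w-\tau_j)^{m_j}.$$

By (S), the maps $G_{F_n}$ tend to $g_j$ in the coordinate $w/\tau_j$.

We claim that if $w$ is alive just before stage $j$, then suitable $G_{F_n}$-iterates of $w$, divided by $\tau_j$, converge to the finite point $\Psi_{g_j}(e^{\xi-\sigma_j})$. Here ξ is some representative of the position of $w$.

Indeed, suitable iterates divided by $\tau_{j-1}$ converge to a point $z$ in the basin of 0 for $g_{j-1}$, such that $\sigma_{j-1}+\log\varphi_{g_{j-1}}(z)$ represents that position. This is trivial for $j=1$, and it follows from the induction hypothesis for $j>1$. Iterating further, we may suppose that $z$ is small. By (4), Lemma 2.1 applies with $\vartheta=\lambda_{k_{j-1}}$, $r_n=\tau_j/\tau_{j-1}$ and $t=e^{\sigma_{j-1}-\sigma_j}$. It gives the claim.

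By (S), a point caught at stage $j$ lies in $\mathcal B_{F_n}(\tau_j)$ for all large $n$. By dominated convergence we can fix $n$ so that the exceptions have measure less than $\eta/2$, and the $\tau_j$ with $j\ge1$ are distinct points of $B(0,\frac12)$. Now split the zero at 0 and the zeros of the hidden stages into nearby simple zeros. By (S) and dominated convergence, a sufficiently small splitting costs less than $\eta/2$. □

A *run in $B(z,r)$* is a block of consecutive stages with all $\sigma_j\in B(z,r)$. Its *weight* is the sum of its $m_j$. Its *open weight* is the same sum over its open stages. In the next two lemmas κ is a fixed number, and $\kappa/2\le k\le\kappa$ throughout every run.

**LEMMA 3.2.** *There is $K_1$ with the following property. Let a run in $B(z,r)$ have weight $W$, where $r,s\le1$ and $K_1W/\kappa\le s^3$. Then every point at distance at least $r+2s$ from $z$ stays alive during the run. On the annulus $r+2s\le|\xi-z|\le\frac18|\log\lambda|$, the run acts as a holomorphic map that moves points by at most $K_1W/(\kappa s^2)$.*

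*Proof.* As long as the distance from $z$ is at least $r+s$, the distance from each $\sigma_j$ is at least $s$. For large $K_1$ we have $s\ge K\sqrt{m_j/k}$. By Lemma 2.2(ii) the point survives stage $j$, and its representative nearest to $\sigma_j$ moves by $O(m_j/(\kappa s^2))$. The periods of the torus change by $O(m_j/\kappa)$. Hence the distance from $z$ changes by at most $K_1m_j/(\kappa s^2)$.

These changes sum to at most $s$, so the argument applies to the entire run. In the stated annulus the same representative is used at every stage, which proves the last assertion. □

From now on $d$ is large, $N\ge d$, and

$$L=\lceil\log_2(2dN)\rceil,\qquad\eta=2^{-L},\qquad J=\lceil\log_2\log_2d\rceil,\qquad\min(d,L^{84}/2)\le\kappa\le d.$$

In particular $L$ and κ are large, and $J=O(\log L)$. We use only stages that lose measure at most η. With a constant $c_1>0$ fixed below, consider the following two statements.

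**Catch$(h,\nu)$.** For every $z$, any scheme can be extended by a run in $B(z,Lh)$, of weight at most $L\kappa h^3$ and open weight at most ν, that catches all points alive at distance less than $c_1h$ from $z$.

**Clear$(h,\nu)$.** For every $z$, any scheme can be extended by a run in $B(z,L^6h)$, of weight at most $L^{13}\kappa h^3$ and open weight at most ν, after which $\ell(z,h)\le\eta$.

In both statements the scheme is assumed to end with $\kappa/2+W\le k\le\kappa$, where $W$ is the stated bound on the weight.

**LEMMA 3.3.**

*(i) Catch$(\kappa^{-1/3},L)$ holds, with a run of weight $O(J)$.*

*(ii) If $h\le L^{-21}$, then Catch$(h,\nu)$ implies Clear$(h,L^{12}\nu)$.*

*(iii) If $\kappa^{-1/3}\le h\le L^{-28}$ and $\nu\ge1$, then Clear$(h,\nu)$ implies Catch$(h^{3/4},L\nu)$.*

*Proof.* In (i) put $H=\kappa^{-1/3}$ and focus with open stages. In (iii) put $H=h^{3/4}$ and focus with hidden stages of multiplicity $\lceil\kappa H^3\rceil$. In both cases the number δ of Lemma 2.2 satisfies $c_2H\le\delta\le H/c_2$ for a constant $c_2>0$. Define

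$$c_1=c_2/16,\qquad\rho_j=\tfrac18c_2H\,2^{-2^j}.$$

Then $\rho_0=c_1H$ and $2\rho_j\le\delta/8$. By Lemma 2.2(iii), a focusing stage at $\sigma=z'-\xi_*$ maps $B(z',2\rho_j)$ into a disc of radius $8\rho_j^2/\delta\le\rho_{j+1}$. The center of this disc is within $O(H)$ of $z'$. Moreover

$$\rho_J\le c_2H/(8d)\le c_0/k.$$

So by Lemma 2.4(ii) a single open stage can catch any prescribed disc of radius $\rho_J$.

(i) Use $J$ focusing stages and one catching stage. They lie within $O(JH)$ of $z$, and their total weight is $O(J)$.

(iii) Suppose that the points to be caught have positions in $B(z_j,\rho_j)$, where $z_0=z$. Compute δ with the current $k$, and apply Clear$(h,\nu)$ at $z_j-\delta$. Since $h/H=h^{1/4}\le L^{-7}$, this run lies in a disc of radius at most $H/L$. Its weight satisfies

$$W\le L^{13}\kappa h^3\le L^{-8}\kappa H^3.$$

Lemma 3.2 applies with $s=\delta/8$. The run thus acts holomorphically on $B(z_j,\delta/2)$ and moves its points by $O(L^{13}h^3/H^2)=O(h/L)$. By Cauchy's estimate, our points now lie in a disc $B(z',2\rho_j)$ with $z'-z_j=O(h/L)$.

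The value of δ has changed by $O(HW/\kappa)=O(h/L)$. Also $\xi_*-\delta=O(H^2)=O(h/L)$. So the location $\sigma=z'-\xi_*$ of the next focusing stage is within $O(h/L)$ of the center of the cleared disc. For this stage,

$$K\sqrt\varepsilon=O(H^{3/2})=O(h^{9/8})=O(h/L).$$

Thus $B(\sigma,K\sqrt\varepsilon)$ lies in the cleared disc, and the stage loses measure at most η. It maps our points into a disc $B(z_{j+1},\rho_{j+1})$.

After $J$ repetitions add a catching stage. The whole run lies within $O(JH)$ of $z$. Its weight is $O(J\kappa H^3)$ and its open weight is at most $J\nu+O(1)$. These bounds are sufficient.

(ii) Put $s=L^4h$ and $r_l=h+4(L-l)s$ for $0\le l\le L$. We arrange successively that $\ell(z,r_l)\le2^{-l}$. This is trivial for $l=0$. Suppose that it holds for $l$.

Cover $B(z,r_{l+1})$ by $n_0=O(L^{10})$ discs of radius $c_1h$ centered in it. While $\ell(z,r_{l+1})>2^{-l-1}$, apply Catch$(h,\nu)$ to the disc that currently has the largest measure, but do so at most $2n_0$ times. Each application catches measure greater than $2^{-l-1}/n_0$.

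Together these applications form a run in $B(z,r_{l+1}+s)$ of weight $O(L^{11}\kappa h^3)$, whereas $s^3=L^{12}h^3$. By Lemma 3.2, all points that were at distance at least $r_l$ stay alive. So the total measure caught is at most $2^{-l}$. The procedure therefore stops after fewer than $2n_0$ applications, with $\ell(z,r_{l+1})\le2^{-l-1}$.

At the end $\ell(z,h)\le\eta$. We have used Catch $O(L^{11})$ times, and all stages lie within $O(L^5h)$ of $z$. □

We can now prove the main result.

**THEOREM 3.4.** *Let $0<\alpha\le1$. There is $C=C(\alpha)$ with the following property. Let $d\ge C$, let*

$$d\le N\le\exp\Big(\frac{d^{1/3}}{C\log\log d}\Big),$$

*and let μ be any Borel probability measure on $\mathbb C$. Then there are $F\in\mathcal P_d$ and a set $Z$ of zeros of $F$ such that:*

*(a) the starting points from which method (2) does not converge to a point of $Z$ have μ-measure less than $1/N$;*

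*(b) the total multiplicity of $Z$ is at most $\min\{d/2,\ (\log N)^{C\log\log d}\}$;*

*(c) the zeros outside $Z$ are simple, and those in $Z$ have multiplicity at most $C$. If $\alpha=1$, all zeros are simple.*

*Proof.* Suppose first that μ is absolutely continuous. We build a scheme in two phases.

*First phase.* As long as $k\ge L^{84}$, perform the following round. Put $\kappa=k$, $h_0=\kappa^{-1/3}$ and $h_{i+1}=h_i^{3/4}$. Let $i$ be the first index with $h_i>L^{-28}$. Then $h_i\le L^{-21}$ and $i=O(\log\log d)$. Repeated use of Lemma 3.3 gives Clear$(h_i,L^{13(i+1)})$.

Apply this at $z=0$, and then add the hidden stage $(0,\lceil\kappa h_i^3\rceil)$. That stage loses measure at most η, because $K\sqrt\varepsilon=O(h_i^{3/2})<h_i$.

The weight of the round lies between $\kappa L^{-84}$ and $\kappa/2$. Hence there are at most $L^{85}$ rounds. Their total open weight is $L^{O(\log\log d)}$.

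*Second phase.* Let κ be the current $k$. Either $\kappa=d$ or $\kappa\ge L^{84}/2$. At any time the torus is covered by $O(\kappa^{2/3})$ discs of radius $c_1\kappa^{-1/3}$. Repeatedly apply Lemma 3.3(i) to a disc of largest measure. Each application catches a fraction at least $\text{const}\cdot\kappa^{-2/3}$ of the live measure. After $O(\kappa^{2/3}L)$ applications the live measure is at most η.

The weight needed is $O(\kappa^{2/3}LJ)$, which is less than $\kappa/2-L$, as required. This is clear when $\kappa\ge L^{84}/2$. When $\kappa=d$ it follows from the upper bound on $N$, since $L\le4\log N$ and $C$ is large.

The second phase has weight less than $L^{84}$. So the scheme has open weight at most $(\log N)^{C\log\log d}$. If this bound exceeds $d/2$, omit the first phase. The second phase alone, with $\kappa=d$, has weight at most $d/2$.

There are fewer than $d$ stages, so the points not caught have measure at most $d\eta\le1/(2N)$. Lemma 3.1 gives a polynomial satisfying (a)–(c), with $Z$ the set of zeros of the open stages. All its zeros lie in $B(0,\frac12)$.

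For general μ, apply this to the convolution of μ with the uniform distribution on $B(0,\frac12)$. Let $X$ be the exceptional set in (a). The average of $\mu(X-t)$ over $t\in B(0,\frac12)$ is less than $1/N$. So $\mu(X-t)<1/N$ for some such $t$, and $F(w+t)$ is the required polynomial. □

The next result shows that the obstruction concerns only the size of universal sets.

**THEOREM 3.5.** *For $0<\alpha\le1$ and every $d\ge1$, method (2) has a finite universal set.*

*Proof.* We first prove a claim. Let $F_n$ have degree $d$, let $F_n(0)=0$, and let the zeros converge on the sphere. Then, along a subsequence, there are discs arbitrarily far from 0, each of which lies in $\mathcal B_{F_n}(0)$ for all large $n$.

Let $F$ be the limit polynomial as in (S). If $\deg F=1$, then $G_F=0$, and the claim follows from (S). Otherwise it suffices to find one disc Δ, anywhere, that lies in $\mathcal B_{F_n}(0)$ along a subsequence. Indeed, $\Psi_{G_F}$ has dense image, so arbitrarily far out there are open sets whose $G_F$-orbits enter Δ. After shrinking them, these finite orbits avoid the zeros of $F$ and the poles of $G_F$, and (S) applies.

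To find Δ we use induction on the multiplicity $k$ of 0 in $F$. If 0 is a $k$-fold zero of infinitely many $F_n$, as happens when $k=1$, take the convergence ball given by (4).

Otherwise let $r_n>0$ be the largest modulus of the $k$ zeros that tend to 0. Along a subsequence, $F_n(r_nw)$ has a limit polynomial $\tilde F$ of degree $k$, in which 0 has multiplicity less than $k$. So the claim holds for $F_n(r_nw)$. Pass to a further subsequence and renumber it so that $\lambda_k^n/r_n\to t\ne0$.

Apply Lemma 2.1 with $f=G_F$ and $g=G_{\tilde F}$, on a compact annulus near 0 whose image under $\varphi_f$ contains a fundamental annulus for multiplication by $\lambda_k$. As $l$ ranges over all large integers, the images of the limit maps cover a punctured neighborhood of ∞. One of them therefore meets one of the discs for $F_n(r_nw)$. This gives Δ and proves the claim.

Now let $s_1,s_2,\dots$ be dense in $\mathbb C$. If no initial segment is universal, there are $F_n\in\mathcal P_d$ with zeros $\tau_n$ whose basins miss $s_1,\dots,s_n$. Pass to a subsequence along which all zeros converge, and apply the claim to $F_n(w+\tau_n)$. Some fixed disc then lies in $\mathcal B_{F_n}(\tau_n)$ for infinitely many $n$. It contains some $s_i$, which is a contradiction. □

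**3.1. Special cases and applications.** We apply Theorem 3.4 to two kinds of measures. In both cases $0<\alpha\le1$ and $A\ge1$ are fixed, and $d$ is sufficiently large.

**3.2. Finite starting sets.** Let $S$ have at most $N$ points, and let μ be uniform on $S$. By (a), every point of $S$ converges to a point of $Z$. Take first the largest admissible $N$, and then $N=d^A$. Together with Theorem 3.5 this gives the following.

**COROLLARY 3.6.** *We have*

$$\exp\Big(\frac{d^{1/3}}{C\log\log d}\Big)<N_\alpha(d)<\infty.$$

*For every set $S$ of at most $d^A$ points there is $F\in\mathcal P_d$, with multiplicities as in Theorem 3.4(c), such that method (2) converges from every point of $S$, and the zeros found have total multiplicity at most $\exp(2C(\log\log d)^2)$.*

In particular, take the set of [6]. From it, Newton's method finds all $d$ zeros of a certain polynomial with simple zeros, while the super-Halley method finds only $d^{o(1)}$ of them.

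**3.3. Random starting points and area.** For a random list of points, not necessarily independent, let μ be the average of their distributions and take $N=d^{A+1}$. If the list has length at most $d^A$, the expected number of exceptional points is less than $1/d$. Alternatively, let μ be normalized spherical area and take the largest admissible $N$.

**COROLLARY 3.7.** *(i) For every probability distribution on lists of a given length at most $d^A$, there is $F\in\mathcal P_d$ such that, with probability greater than $1-1/d$, the zeros found by (2) from the list have total multiplicity at most $\exp(2C(\log\log d)^2)$.*

*(ii) Some $F\in\mathcal P_d$ has at least $d/2$ simple zeros whose basins together occupy less than the fraction $\exp(-d^{1/3}/(C\log\log d))$ of the sphere.*

*If $\alpha=1$, both polynomials can be chosen with only simple zeros.*

## 4. Remark and Numerical Example

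**REMARK 4.1.** Every simple zero still has a ball of cubic convergence, so Theorem 3.4 does not conflict with local results such as those of [5]. The zeros of our polynomials lie at widely separated scales, and we give no lower bound on their separation. The theorem concerns starting points chosen without inspecting $F$, and it does not cover deflation. The hypothesis $\alpha>0$ is essential to the proof. The focusing comes from the term $cS_1/S_2$ in (3), that is, from the factor $(I-\mathcal L_F)^{-1}$ in (2).

**EXAMPLE 4.2.** Let $F(w)=w^{1999}(w-1)$, so that $\varepsilon=1/2000$. For α = 1 we have δ = 0.1, and Lemma 2.2 suggests focusing near $w=1.1$. Formula (5) gives the following values.

TABLE 1. One step of method (2), rounded to four decimals

| $w_0$ | $w_1$ for α = 0 | $w_1$ for α = 1 |
|---|---|---|
| 1.09 | 1.0892 | 0.5789 |
| 1.10 | 1.0992 | 0.5783 |
| 1.11 | 1.1092 | 0.5790 |

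Chebyshev's method nearly preserves the spread 0.02 of these points. The super-Halley method reduces it to about 0.0007, whereas for $w^{2000}$ it would reduce it only to about 0.01. A single zero out of 2000 is responsible for the difference.

## 5. Conclusions

For every $0<\alpha\le1$, universal starting sets for the continuation method exist, but they need at least $\exp(d^{1/3-o(1)})$ points. Polynomially many starting points, deterministic or random, can miss all but $d^{o(1)}$ zeros. In this worst-case sense, choosing starting points is far harder for these third order methods than for Newton's method. We have not determined the true growth of $N_\alpha(d)$, or whether the zeros that are found can be made simple when $0<\alpha<1$. No claim is made for α = 0.

## References

[1] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[2] S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines, Springer, New York, 1986, 185–196.

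[3] J. A. Ezquerro, J. M. Gutiérrez and M. A. Hernández, *A construction procedure of iterative methods with cubical convergence*, Appl. Math. Comput. **85** (1997), 181–199.

[4] M. Prashanth and D. K. Gupta, *A continuation method and its convergence for solving nonlinear equations in Banach spaces*, Int. J. Comput. Methods **10** (2013), 1350021.

[5] S. Nisha, P. K. Parida and C. Kumari, *Convergence of a continuation method under majorant conditions*, Korean J. Math. **27** (2019).

[6] J. Hubbard, D. Schleicher and S. Sutherland, *How to find all roots of complex polynomials by Newton's method*, Invent. Math. **146** (2001), 1–33.

[7] B. Bollobás, M. Lackmann and D. Schleicher, *A small probabilistic universal set of starting points for finding roots of complex polynomials by Newton's method*, Math. Comp. **82** (2013), 443–457.

[8] J. Canela, A. Garijo and X. Jarque, *Boundedness and simple connectivity of the basins of attraction for some numerical methods*, arXiv:2507.22704.

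[9] G. Liu, S. Pal and S. Ponnusamy, *On the dynamics of Halley's method*, arXiv:2508.00631.

[10] C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. **125** (1987), 467–493.

[11] J. Kiwi, *Rescaling limits of complex rational maps*, Duke Math. J. **164** (2015), 1437–1470.

[12] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, Princeton, 2006.

[13] A. Zdunik, *Parabolic orbifolds and the dimension of the maximal measure for rational maps*, Invent. Math. **99** (1990), 627–649.

[14] C. McMullen, *Complex Dynamics and Renormalization*, Princeton University Press, Princeton, 1994.
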